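# When does a joint location, scale and skewness model with a skew-t-normal distribution select pure noise?

Claude

*Autonomous unpublished manuscript*

The *skew-t-normal* (StN) likelihood is recommended for variable selection in skewed data with outliers, but a skewed StN density has only one heavy tail. We determine what happens when the data have two. We assume a fixed dimension, i.i.d. observations with bounded covariates, conditional tails of order $t^{-\kappa}$ on both sides (balanced if $\kappa=1$), and a nondegeneracy condition. Consider a noise covariate, which has a bounded symmetric density and is independent of everything else. With probability tending to one, BIC admits it to the skewness model if $1<\kappa<4$ and to the scale model if $4/3<\kappa<4$. BIC discards it for every other $\kappa\ne4$, and always discards it from the location model. For $\kappa\ge2$, a heavier penalty removes the defect. For $1<\kappa<2$, no penalty per parameter, even a data-driven one, can with probability tending to one exclude the noise from the skewness model and leave that model nonempty. The assumptions hold for arbitrarily small perturbations of StN models, under which 3, 4 and 5 degrees of freedom give three different behaviours.

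AMS 2000 subject classifications: Primary 62F12; Secondary 62F35.

Keywords and phrases: Bayesian information criterion, Heavy tails, Joint location, scale and skewness models, Misspecification, Skew-t-normal distribution, Variable selection.

## 1. INTRODUCTION

Regression errors are often both asymmetric and heavy tailed, and skewed versions of the $t$ distribution are a common way to describe them. Gómez et al. (2007) introduced the StN distribution for such data. Wu, Tian, Zhang and Ma (2017) let its location, scale and skewness depend on covariates. They selected variables by a penalized likelihood tuned with the Bayesian information criterion (BIC), and advised $\nu=3$, $4$ or $5$ degrees of freedom as protection against outliers. Their oracle theorem assumes that the model is exact. In that case, extreme residuals occur only on the side to which the skewness parameter points.

Outliers need not respect this rule. We therefore ask whether the StN likelihood still discards a covariate that is pure noise when outliers can fall on either side.

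Several lines of work are related. Azzalini and Genton (2008) and Branco (2026) discussed the robustness of estimation in the skew-$t$ family, which has two polynomial tails. Nishii (1988), Sin and White (1996) and Lv and Liu (2014) studied information criteria in misspecified models, under moment or limit conditions on the likelihood and its score. The closest work in spirit is that of Hall and Yao (2003). They showed that the Gaussian quasi-likelihood estimator of a GARCH model has a slow rate and a stable limit when the errors have tail index between 2 and 4. Egger, Ji and Wang (2026) obtained stable limits for the Poisson pseudo-likelihood. Our threshold at 4 has the same cause, a score with infinite variance.

In those stable limit theorems, the expected log-likelihood is finite near its maximizer. Here the tail index $\kappa$ can be any positive number, and for $\kappa\le2$ the expected StN log-likelihood equals $-\infty$ at every nonzero skewness vector. The fitted skewness then shrinks to zero while noise variables can remain highly significant. This competition produces the thresholds $1$, $4/3$ and $2$, and a range of $\kappa$ in which retuning cannot help. To our knowledge these phenomena are new.

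Section 2 gives the rates and their consequences for BIC. Section 3 treats other choices of the tuning parameters, Section 4 gives two examples, and Section 5 concludes. The proofs are in two appendices.

## 2. NOISE VARIABLES IN JOINT LOCATION, SCALE AND SKEWNESS MODELS

### 2.1 The working model

The $\mathrm{StN}(\mu,\sigma^2,\lambda,\nu)$ density is $2\sigma^{-1}t_\nu(e)\Phi(\lambda e)$, where $e=(y-\mu)/\sigma$ and $t_\nu$ is the Student density. We fix $\nu$ and fit

$$
\mu_i=x_i^\top\beta,\qquad \log\sigma_i^2=z_i^\top\gamma,\qquad \lambda_i=w_i^\top\alpha,\qquad i=1,\dots,n. \tag{1}
$$

Write $X_i=(x_i,z_i,w_i)$, $\eta=(\beta,\gamma)$ and $\theta=(\eta,\alpha)\in\mathbb R^s$. Components of subvectors are indexed by their positions in $\theta$. Put

$$
e_i=e_i(\eta)=(y_i-\mu_i)/\sigma_i,\qquad k_i=\lambda_ie_i,\qquad \rho(k)=\log\{2\Phi(k)\}.
$$

Up to a constant, the log-likelihood is $\ell(\theta)=T(\eta)+S(\eta,\alpha)$, where

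$$
T(\eta)=-\frac12\sum_{i=1}^n z_i^\top\gamma-\frac{\nu+1}{2}\sum_{i=1}^n\log(\nu+e_i^2),\qquad S(\eta,\alpha)=\sum_{i=1}^n\rho(k_i).
$$

Thus $T$ is the log-likelihood of a symmetric $t$ regression, and $S(\eta,0)=0$.

### 2.2 Selection criteria

For $M\subseteq F=\{1,\dots,s\}$, let $\hat\theta_M$ maximize $\ell$ over the parameters that vanish outside $M$. Ties are broken measurably, using only the responses and the covariates in $M$. Define

$$
\ell_M=\ell(\hat\theta_M),\qquad \Lambda_j(M)=2(\ell_M-\ell_{M\setminus\{j\}}),\qquad \Lambda_j=\Lambda_j(F).
$$

For $\omega\ge0$, let $\hat M_\omega$ be any minimizer of

$$
-2\ell_M+\omega|M|. \tag{2}
$$

BIC is the choice $\omega=\log n$. We also consider the penalized log-likelihood

$$
\mathcal L(\theta)=\ell(\theta)-n\sum_{l=1}^s p_{\tau_l}(|\theta_l|),\qquad 0\le p_\tau(t)\le2\tau t. \tag{3}
$$

The SCAD, LASSO and hard thresholding penalties all satisfy this bound.

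We call $j$ a *noise coordinate* if the $j$-th component $u$ of $X$ has a bounded density, is symmetric about zero, and is independent of the vector formed by $y$ and the other components of $X$. In particular, $u$ is a candidate in only one of the three parts of (1).

### 2.3 Asymptotic properties

Model (1) is not assumed to be true. We use the following conditions.

**(C1)** The pairs $(y_i,X_i)$ are i.i.d. copies of $(y,X)$, and $X$ is bounded. The matrices $Exx^\top$, $Ezz^\top$ and $Eww^\top$ are positive definite. The parameter space is a fixed cube $\Theta=[-R,R]^s$.

**(C2)** There are $\kappa,c_0,C_0>0$ such that, for both signs and all $t\ge1$,

$$
c_0t^{-\kappa}\le\Pr(\pm y>t\mid X)\le C_0t^{-\kappa}.
$$

If $\kappa=1$, also $|E(y1\{|y|\le t\}\mid X)|\le C_0$ for all $t$.

**(C3)** If $\kappa>2$, then $Q(\theta)=E\ell(\theta)/n$ has a unique maximizer $\theta_*$. It is interior, $J=-Q''(\theta_*)$ is positive definite, and $\alpha_*\ne0$.

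If $\kappa\le2$, then $Q_T(\eta)=ET(\eta)/n$ has a unique maximizer $\eta_*$. It is interior and $Q_T''(\eta_*)$ is negative definite. We put $\theta_*=(\eta_*,0)$. If $1<\kappa\le2$, we also require

$$
g=\sqrt{2/\pi}\,E\{e(\eta_*)w\}\ne0.
$$

The requirements $\alpha_*\ne0$ and $g\ne0$ say that the data have some asymmetry that the model can see. Section 4 verifies (C2) and (C3) in examples.

Let $M_*$ be the support of $\theta_*$. For nonnegative $\xi_n$, write $\xi_n\gtrsim_p r_n$ if $r_n/\xi_n=O_p(1)$. Write $\xi_n\asymp_p r_n$ if, in addition, $\xi_n=O_p(r_n)$.

**Theorem 1** (Rates). *Assume (C1)–(C3), and let $j$ be a noise coordinate. If $j$ belongs to the location model, then $\Lambda_j=O_p(1)$. The other cases are given in Table 1, where an entry without $O_p$ is an exact order in the sense of $\asymp_p$.*

*Table 1. The fitted skewness and the likelihood ratio statistic of a noise variable*

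| Tail index | $\Vert\hat\alpha_F\Vert$ | $\Lambda_j$, skewness model | $\Lambda_j$, scale model |
|---|---|---|---|
| $0<\kappa\le1$ | $O_p(n^{-1/\kappa})$ | $O_p(1)$ | $O_p(1)$ |
| $1<\kappa\le4/3$ | $n^{1-2/\kappa}$ | $n^{2-2/\kappa}$ | $O_p(1)$ |
| $4/3<\kappa<2$ | $n^{1-2/\kappa}$ | $n^{2-2/\kappa}$ | $n^{3-4/\kappa}$ |
| $\kappa=2$ | $1/\log n$ | $n/\log^3n$ | $n/\log^4n$ |
| $2<\kappa<4$ | $1$ | $n^{4/\kappa-1}$ | $n^{4/\kappa-1}$ |
| $\kappa=4$ | $1$ | $\log n$ | $\log n$ |
| $\kappa>4$ | $1$ | $O_p(1)$ | $O_p(1)$ |

The working value of $\nu$ does not affect these orders. The spurious evidence is not monotone in the tail index. It peaks at $\kappa=2$, where it is within a logarithmic factor of $n$.

**Theorem 2** (Selection by BIC). *Assume (C1)–(C3). Let $j$ be a noise coordinate and put $P_n=\Pr(j\in\hat M_{\log n})$.*

(i) (Location) *$P_n\to0$ for every $\kappa$.*

(ii) (Scale) *$P_n\to1$ if $4/3<\kappa<4$, and $P_n\to0$ if $\kappa\le4/3$ or $\kappa>4$.*

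(iii) (Skewness) *$P_n\to1$ if $1<\kappa<4$, and $P_n\to0$ if $\kappa>4$. If $\kappa\le1$, then with probability tending to one BIC selects no skewness coordinate at all.*

(iv) (Critical case) *Let $\kappa=4$ and suppose that $t^4\Pr(\pm y>t\mid X)\to c_\pm(X)$ almost surely. In the scale and skewness models,*

$$
P_n\to2\Phi\Big(-\sqrt{J_{jj}/A_j}\Big)\in(0,1),\qquad A_j=E(u^2h_*^2c_*).
$$

*Here $\lambda_*=w^\top\alpha_*$ and $\sigma_*^2=\exp(z^\top\gamma_*)$. The factor $c_*$ is $c_-(X)$ if $\lambda_*>0$ and $c_+(X)$ otherwise. The factor $h_*$ is $\lambda_*^2/(2\sigma_*^2)$ in the scale model and $|\lambda_*|/\sigma_*^2$ in the skewness model.*

*The conclusions $P_n\to1$ also hold when BIC chooses among any family of estimates in $\Theta$ that includes $\hat\theta_F$.*

The last assertion covers the BIC-tuned procedure of Wu et al. (2017), provided that $\tau=0$ is a candidate and returns the global maximizer of $\ell$.

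## 3. CHOOSING THE TUNING PARAMETERS

The obvious response to Theorem 2 is to penalize more heavily. Whether this works changes at $\kappa=2$.

**Theorem 3** (Limits of tuning). *Assume (C1)–(C3).*

(i) *Let $\kappa\ge2$ and $\omega=n/\log^2n$. With probability tending to one, $\hat M_\omega$ contains $M_*$, contains a skewness coordinate, and contains no noise coordinate.*

*Now let $1<\kappa<2$, and let $j$ be a noise coordinate of the skewness model.*

(ii) *There is $\pi_0>0$ such that, for all large $n$, the following event has probability at least $\pi_0$: simultaneously for all $\omega\ge0$, every minimizer of (2) that contains a skewness coordinate contains $j$.*

(iii) *Let $\hat\theta$ maximize (3) over $\Theta$, with possibly random tuning parameters satisfying $\max_l\tau_l=o_p(1)$. Then $\Pr(\hat\theta_j\ne0)\to1$.*

Part (i) follows the familiar idea of strengthening the penalty under misspecification (Sin and White, 1996). Part (ii) applies even if $\omega$ is chosen with knowledge of which variables are noise. Its proof shows that a few extreme responses can block every skewness direction that does not involve the noise variable. When that variable happens to predict their signs, including it allows the other coefficients to move away from zero.

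**Remark 1:** The defect comes from the unbounded argument of $\Phi$. Replace $\Phi(\lambda e)$ by $\Phi\{\lambda e/(1+\varepsilon^2e^2)^{1/2}\}$, with $\varepsilon>0$ fixed. This gives a shape mixture of StN densities, of the kind studied by Tamandi et al. (2019), whose log-density has bounded first and second derivatives in $\theta$. Suppose that its expected log-likelihood has a unique, interior and nondegenerate maximizer. Then the usual quadratic expansion gives $\Lambda_j=O_p(1)$ for every noise coordinate and every $\kappa$.

## 4. TWO EXAMPLES

Let $y=x^\top\beta_0+\exp(z^\top\gamma_0/2)e$, where $\theta_0$ is interior to $\Theta$, $\alpha_0\ne0$ and $\nu>2$. Consider two perturbations of the exact model.

(a) *Contamination.* Given $X$, the error is $\mathrm{StN}(0,1,w^\top\alpha_0,\nu)$ with probability $1-\varepsilon$. Otherwise it has density $t_\kappa$, where $0<\kappa\le\nu$.

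(b) *An unobserved skewness variable.* The error is $\mathrm{StN}(0,1,w^\top\alpha_0+\varepsilon\xi,\nu)$, where $\xi\sim N(0,1)$ is independent of $X$. Here $\kappa=\nu$.

**Proposition 1.** *Assume (C1). If $\kappa\le2$, assume also that $w$ is symmetric about zero and independent of $(x,z)$. In both examples, (C2) and (C3) hold for all sufficiently small $\varepsilon>0$, and so does the tail condition of Theorem 2(iv) when $\kappa=4$. If $\kappa>2$, then $\theta_*\to\theta_0$ as $\varepsilon\to0$.*

Take the simulation design of Wu et al. (2017). All covariates are independent $U(-1,1)$ variables, and each part of the model has three true and five noise variables. Apply either perturbation with $\kappa=\nu$ and a small fixed $\varepsilon>0$. As $n\to\infty$:

- For $\nu=5$, BIC finds the nine true variables and no others, with probability tending to one.
- For $\nu=4$, each noise variable in the scale and skewness models is selected with a limiting probability strictly between zero and one.
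- For $\nu=3$, all ten of these noise variables are selected, with probability tending to one.

Under a small Cauchy contamination, BIC instead loses all three true skewness variables, with probability tending to one.

## 5. CONCLUSION

Under (C1)–(C3), the StN likelihood keeps noise out of the location model for every tail index. It fails to do so in the scale model for $4/3<\kappa<4$ and in the skewness model for $1<\kappa<4$. A heavier penalty is a remedy when $\kappa\ge2$, but no choice of $\omega$ repairs the skewness model when $1<\kappa<2$.

These results do not conflict with oracle theorems for the exact model. They are asymptotic, and for small $\varepsilon$ the effects may need very large samples to appear. Irrelevant covariates that are correlated with the relevant ones, or shared among the three parts of the model, are not treated here.

## APPENDIX A: PROOF OF PROPOSITION 1

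Write $\lambda_0=w^\top\alpha_0$, and let $f_\varepsilon$ be the conditional density of $e$. In example (b),

$$
f_\varepsilon(e)=2t_\nu(e)\,\Phi\{\lambda_0e/(1+\varepsilon^2e^2)^{1/2}\}.
$$

In both examples, $c_\varepsilon t_\kappa\le f_\varepsilon\le Ct_\kappa$, where $c_\varepsilon>0$ and $C$ does not depend on $\varepsilon$. Moreover, $|e|^{\kappa+1}f_\varepsilon(e)$ converges as $e\to\pm\infty$. This gives the tail conditions. For $\kappa=1$, truncated means are bounded because the StN component is integrable and the Cauchy component is symmetric about a bounded centre.

Let $\kappa>2$. The log-density and its first two derivatives are $O(1+y^2)$, uniformly on $\Theta$. By dominated convergence, $Q$ converges in $C^2(\Theta)$ to its version at $\varepsilon=0$. A unique, interior, nondegenerate maximizer persists under small $C^2$ perturbations and moves continuously. It therefore suffices to check identifiability and nonsingularity of the Fisher information in the exact model.

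As $|y|\to\infty$, the StN log-density equals

$$
-\tfrac12\{\lambda(y-\mu)/\sigma\}_-^2+O(\log|y|),\qquad k_-=\max(-k,0).
$$

This determines $\lambda/\sigma$. If $\lambda\ne0$, it also determines $\mu$, and the constant in the polynomial tail determines $\sigma$. If $\lambda=0$, the density is a Student density, which determines $\mu$ and $\sigma$.

The three scores are displayed in (B.6) below. Let $|e|\to\infty$ with $\lambda e\ge0$. The location score has exact order $1/|e|$, and the scale score tends to $\nu/2$. The skewness score is nonzero and either grows linearly or decays exponentially. Hence the three scores are linearly independent. Together with (C1), these facts give identifiability of $\theta_0$ and positive definiteness of its information matrix.

Let $\kappa\le2$. At $\varepsilon=0$, symmetry of $w$ gives $E\Phi(\lambda_0t)=1/2$ for each $t$. Thus $e$ has density $t_\nu$ given $(x,z)$, and $Q_T$ is the expected log-likelihood of a correctly specified $t$ regression. The same perturbation argument applies to $Q_T$ and gives $\eta_*\to\eta_0$. If $\kappa>1$, then

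$$
g^\top\alpha_0\to\sqrt{2/\pi}\,E_{\varepsilon=0}(\lambda_0e)>0,
$$

since the mean of a standardized StN variable has the sign of its skewness parameter. $\square$

## APPENDIX B: PROOFS OF THE THEOREMS

Positive constants $c$ and $C$ may change from line to line. Put $Y_i=1+|y_i|$, and let $\mathbf 1_j$ be the $j$-th coordinate vector. For $m=1,2,4$, define

$$
v_m=\begin{cases}n,&m<\kappa,\\ n\log n,&m=\kappa,\\ n^{m/\kappa},&m>\kappa,\end{cases}
\qquad b_n=\max(n,n^{1/\kappa}),\qquad a_n=b_n/v_2.
$$

For large $n$ we have $b_n\le v_1$, $a_n\le1$ and $a_nb_n\le n$. If $\kappa\le2$, then

$$
a_n\to0,\qquad a_nv_1=o(n),\qquad v_1=o(\sqrt{nv_2}). \tag{B.1}
$$

The standard bounds on the Mills ratio give

$$
-1<\rho''<0,\qquad \sup_{k\le0}\rho''(k)<0,\qquad k_-\le\rho'(k)\le1+k_-,\qquad |k\rho'(k)+k_-^2|\le1. \tag{B.2}
$$

The residual $e_i$ and its first two derivatives in $\eta$ are bounded by $CY_i$. Fix $t_*\ge1$ so large that, whenever $|y_i|>t_*$, the residual has the sign of $y_i$ and satisfies $|e_i|\ge c|y_i|$ for all $\eta$.

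By (C1), there is $\delta>0$ with $\Pr(|w^\top h|\ge\delta)\ge\delta$ for every unit vector $h$. For arbitrary $a$ and unit $h$, let

$$
D_{a,h}=\{(y,w):\ yw^\top a\le0,\ |w^\top h|\ge\delta\}.
$$

Given $X$, at least one sign of $y$ makes $yw^\top a\le0$. So (C2) gives

$$
\Pr(D_{a,h}\mid |y|>t)\ge\delta c_0/(2C_0),\qquad t\ge1. \tag{B.3}
$$

These sets form a Vapnik–Chervonenkis class. Hence, for $N$ i.i.d. observations from any law $P$,

$$
E\sup_{a,h}\big|\#\{i:(y_i,w_i)\in D_{a,h}\}-NP(D_{a,h})\big|\le C\sqrt N, \tag{B.4}
$$

with $C$ independent of $P$ (Vershynin, 2018, Theorem 8.3.23). Finally, put

$$
G_n(\eta)=\frac{\partial S}{\partial\alpha}(\eta,0)=\sqrt{2/\pi}\sum_ie_i(\eta)w_i.
$$

**Lemma 1.** *We have $\max_iY_i=O_p(n^{1/\kappa})$ and $\sup_\eta\|G_n(\eta)\|=O_p(b_n)$. For $m=1,2,4$,*

$$
\sum_iY_i^m=O_p(v_m),\qquad \inf_{a,h}\sum_i|y_i|^m1\{|y_i|>t_*,\ (y_i,w_i)\in D_{a,h}\}\gtrsim_pv_m.
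$$

**Proof.** For $L\ge1$, condition (C2) gives

$$
\Pr\big(\max_i|y_i|>Ln^{1/\kappa}\big)\le CL^{-\kappa},\qquad nE\big(Y_1^m1\{|y_1|\le Ln^{1/\kappa}\}\big)\le C_Lv_m.
$$

These prove all the upper bounds except the one for $G_n$ when $\kappa=1$.

For $\kappa=1$ and $|f|\le1$, bounding the mean and the variance by (C2) gives

$$
E\Big|\sum_iy_i1\{|y_i|\le Ln\}f(X_i)\Big|\le C_Ln.
$$

Expand $w\exp(-z^\top\gamma/2)$ in powers of $\gamma$. The suprema of the terms are summable, so the last bound can be applied term by term. The part of $G_n$ involving $x_i^\top\beta$ is $O(n)$. Thus $\sup_\eta\|G_n\|=O_p(n)$.

For the lower bound, let

$$
N_*(t)=\inf_{a,h}\#\{i:|y_i|>t,\ (y_i,w_i)\in D_{a,h}\}.
$$

The number of $i$ with $|y_i|>t$ is binomial with mean of order $nt^{-\kappa}$. Conditioning on that number and using (B.3) and (B.4), we obtain, for some $c_1>0$,

$$
E\{c_1nt^{-\kappa}-N_*(t)\}_+\le C(nt^{-\kappa})^{1/2}.
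$$

The infimum in the lemma is at least $t^mN_*(t)$ for each $t\ge t_*$. If $m<\kappa$, take $t=t_*$. If $m>\kappa$, take $t=(n/L)^{1/\kappa}$, for which $N_*(t)\ge c_1L/2$ with probability at least $1-CL^{-1/2}$. If $m=\kappa$, the infimum is at least

$$
\int_{t_*}^{n^{1/m}}mt^{m-1}N_*(t)\,dt\ge c_1n\log n-O_p(n).\qquad\square
$$

**Lemma 2.**

(a) *The eigenvalues of $-\partial^2\ell/\partial\alpha\partial\alpha^\top$ are $\asymp_pv_2$, uniformly on $\Theta$. Moreover, $\sup_\Theta S=O_p(a_nb_n)$ and $\sup\{\|\alpha\|:\theta\in\Theta,\ S(\theta)\ge0\}=O_p(a_n)$.*

(b) *If $M\supseteq M_*$, then $\hat\theta_M\to\theta_*$ in probability and $\hat\alpha_M=O_p(a_n)$. Otherwise, $\ell_F-\ell_M\ge cn$ with probability tending to one.*

(c) *Let $j$ be a noise coordinate. Then $j\notin M_*$. If $\kappa>2$, then $J_{jl}=0$ for $l\ne j$. If $\kappa>1$, then $\|\hat\alpha_M\|\asymp_pa_n$ for $M=F$ and for $M=F\setminus\{j\}$.*

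**Proof.** (a) At a unit vector $h$, the quadratic form is $\sum_i|\rho''(k_i)|e_i^2(w_i^\top h)^2$. This is at most $C\sum_iY_i^2$. An observation in $D_{\alpha,h}$ with $|y_i|>t_*$ has $k_i\le0$, so it contributes at least $cy_i^2$. Lemma 1 gives the first claim. If $\zeta_n$ is the infimum over $\Theta$ of the smallest eigenvalue, then

$$
S(\eta,\alpha)\le\|G_n(\eta)\|\,\|\alpha\|-\zeta_n\|\alpha\|^2/2. \tag{B.5}
$$

The other two claims follow.

(b) Comparison with $(\hat\eta_M,0)$ gives $S(\hat\theta_M)\ge0$, so $\hat\alpha_M=O_p(a_n)$. If $\kappa>2$, then $\ell/n\to Q$ uniformly, because the summands are continuous with integrable envelope $CY_i^2$. If $\kappa\le2$, then $T/n\to Q_T$ uniformly, with envelope $C(1+\log Y_i)$, and $0\le S(\hat\theta_M)=o_p(n)$ by (a) and (B.1). In both cases the claims follow from the uniqueness in (C3).

(c) Changing the sign of $u$ preserves the law of the data. So $Q$, or $Q_T$ when $\kappa\le2$, is even in $\theta_j$. This proves the first two claims. For $\kappa>2$, the last claim follows from $\alpha_*\ne0$.

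Let $1<\kappa\le2$. The uniform law of large numbers gives $G_n(\hat\eta_M)/n\to g$ in probability. Noise coordinates of $g$ vanish, so $g_l\ne0$ for some $l\ne j$. With probability tending to one, $\hat\theta_M$ is interior. Its score equation for $\alpha_l$ and the bound $|\rho''|\le1$ then give

$$
|G_{n,l}(\hat\eta_M)|\le C\|\hat\alpha_M\|\sum_iY_i^2.
$$

Hence $\|\hat\alpha_M\|\gtrsim_pn/v_2=a_n$. $\square$

Let $V_n$ be the diagonal matrix with entry $n$ at the location and scale coordinates and $v_2$ at the skewness coordinates.

**Lemma 3.** *Let $M\supseteq M_*$, let $j\in M$ be a noise coordinate, and put $U_j=\partial\ell(\hat\theta_{M\setminus\{j\}})/\partial\theta_j$. Then $\Lambda_j(M)\asymp_pU_j^2/V_{n,jj}$. If $\kappa>2$, then*

$$
\Lambda_j(M)=\{1+o_p(1)\}\,U_j^2/(nJ_{jj}).
$$

**Proof.** We first show that the eigenvalues of $-V_n^{-1/2}\ell''V_n^{-1/2}$ are $\asymp_p1$, uniformly on the segment joining $\hat\theta_{M\setminus\{j\}}$ and $\hat\theta_M$. By Lemma 2, this segment shrinks to $\theta_*$, and $\alpha=O_p(a_n)$ on it.

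If $\kappa>2$, then $-\ell''/n\to J$ on the segment, by the uniform law of large numbers with envelope $CY_i^2$.

If $\kappa\le2$, then $-T''/n\to-Q_T''(\eta_*)$ on the segment, since the summands of $T''$ are bounded. With subscripts denoting derivatives, (B.2) and Lemma 1 give

$$
\|S_\eta\|+\|S_{\eta\eta}\|\le C\sum_i(\|\alpha\|Y_i+\|\alpha\|^2Y_i^2)=O_p(a_nv_1),
$$

$$
\|S_{\eta\alpha}\|\le C\sum_i(Y_i+\|\alpha\|Y_i^2)=O_p(v_1).
$$

By (B.1), the blocks $S_{\eta\eta}$ and $S_{\eta\alpha}$ are $o_p(1)$ after scaling. Lemma 2(a) handles the remaining block.

Now work in the coordinates of $M$, and put $\Delta=\hat\theta_M-\hat\theta_{M\setminus\{j\}}$. With probability tending to one both estimates are interior, so the gradients at them are $0$ and $U_j\mathbf 1_j$. Taylor's formula gives

$$
H_1\Delta=U_j\mathbf 1_j,\qquad \Lambda_j(M)=\Delta^\top H_2\Delta,
$$

where $H_1$ and $H_2$ are weighted averages of $-\ell''$ over the segment. Therefore $\Lambda_j(M)=U_j^2(H_1^{-1}H_2H_1^{-1})_{jj}$. This proves the first claim. The second follows because $J_{jl}=0$ for $l\ne j$. $\square$

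**Proof of Theorem 1.** The column for $\hat\alpha_F$ follows from Lemma 2.

In Lemma 3 we have $U_j=\sum_iu_id_i$, where $d_i$ is evaluated at $\hat\theta_{M\setminus\{j\}}$ and equals

$$
d_i=\begin{cases}
\dfrac1{\sigma_i}\Big\{\dfrac{(\nu+1)e_i}{\nu+e_i^2}-\lambda_i\rho'(k_i)\Big\}&\text{(location)},\\[2ex]
-\dfrac12+\dfrac{(\nu+1)e_i^2}{2(\nu+e_i^2)}-\dfrac12k_i\rho'(k_i)&\text{(scale)},\\[2ex]
e_i\rho'(k_i)&\text{(skewness)}.
\end{cases} \tag{B.6}
$$

The restricted fit does not use the noise variable, so $d=(d_1,\dots,d_n)$ is independent of $(u_1,\dots,u_n)$.

We use the following bound (Rudelson and Vershynin, 2015, Theorem 1.2, based on results of Rogozin and Ball). If independent variables have densities bounded by $K$, then any linear combination with a unit coefficient vector has density bounded by $\sqrt2K$. Thus, given $d\ne0$, the variable $U_j/\|d\|$ has second moment $Eu^2$ and a uniformly bounded density. Lemma 3 now yields

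$$
\Lambda_j(M)\asymp_p\|d\|^2/V_{n,jj}. \tag{B.7}
$$

By (B.2), the three cases of (B.6) satisfy, respectively,

$$
|d_i|\le C(1+\|\alpha\|^2Y_i),\qquad d_i=\tfrac12(k_i)_-^2+O(1),\qquad |e_i|(k_i)_-\le|d_i|\le|e_i|\{1+(k_i)_-\}. \tag{B.8}
$$

Since $a_n^4v_2\le n$, Lemmas 1 and 2 give, for every $M\supseteq M_*\cup\{j\}$,

$$
\Lambda_j(M)=\begin{cases}O_p(1)&\text{(location)},\\ O_p(1+a_n^4v_4/n)&\text{(scale)},\\ O_p(1+a_n^2v_4/v_2)&\text{(skewness)}.\end{cases} \tag{B.9}
$$

For the lower bounds, let $M=F$, $\kappa>1$ and $\alpha=\hat\alpha_{F\setminus\{j\}}$. Apply Lemma 1 to $D_{\alpha,\alpha/\|\alpha\|}$ and use Lemma 2(c). This gives

$$
\sum_i(k_i)_-^4\gtrsim_pa_n^4v_4.
$$

In the scale model, (B.8) then gives $\|d\|^2\gtrsim_pa_n^4v_4$ whenever $a_n^4v_4/n\to\infty$. In the skewness model, $e_i^2\|\alpha\|^2\ge ck_i^2$, so $\|d\|^2\gtrsim_pa_n^2v_4$.

By (B.7), every diverging rate in (B.9) is therefore exact for $M=F$. Substituting the values of $a_n$, $v_2$ and $v_4$ gives Table 1. $\square$

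**Proof of Theorem 2.** Write $\hat M=\hat M_{\log n}$. If $\Lambda_j>s\log n$, every estimate with $\theta_j=0$ has a larger BIC than $\hat\theta_F$. By Theorem 1, this proves all the claims $P_n\to1$, including the last assertion.

By Lemma 2(b), $\hat M\supseteq M_*$ with probability tending to one. Also,

$$
j\in\hat M\ \Rightarrow\ \Lambda_j(\hat M)\ge\log n,\qquad j\notin\hat M\ \Rightarrow\ \Lambda_j(\hat M\cup\{j\})\le\log n. \tag{B.10}
$$

There are finitely many models, so (B.9) proves all the claims $P_n\to0$. If $\kappa\le1$, deleting all skewness coordinates from a model lowers $\ell_M$ by at most $\sup S=O_p(1)$. This completes (i)–(iii).

For (iv), let $M\supseteq M_*\cup\{j\}$, and let $d_i^*$ be (B.6) evaluated at $\theta_*$. Then

$$
|d_i-d_i^*|\le CY_i^2\|\hat\theta_{M\setminus\{j\}}-\theta_*\|,
$$

so $\|d-d^*\|^2=o_p(n\log n)$. Both $d$ and $d^*$ are independent of the $u_i$. The conditional Chebyshev inequality gives

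$$
U_j=\sum_iu_id_i^*+o_p(\sqrt{n\log n}).
$$

The summands are i.i.d. and symmetric. By (B.8),

$$
|d_1^*|=h_*y_1^21\{\lambda_*y_1<0\}+O(Y_1).
$$

Conditioning on $X_1$ and using dominated convergence, we obtain $t^2\Pr(|u_1d_1^*|>t)\to A_j$. This limit is positive because $\alpha_*\ne0$ and $c_\pm\ge c_0$.

For symmetric i.i.d. summands with this tail, the sum divided by $(A_jn\log n)^{1/2}$ converges in law to $N(0,1)$ (Feller, 1971, Section XVII.5). Call the normalized sum $Z_n$. Lemma 3 gives

$$
\Lambda_j(M)/\log n=A_jZ_n^2/J_{jj}+o_p(1),
$$

with the same $Z_n$ for every $M$. By (B.10), $P_n\to\Pr(\chi_1^2>J_{jj}/A_j)$. $\square$

**Proof of Theorem 3.** (i) Since $\omega=o(n)$, Lemma 2(b) gives $\hat M_\omega\supseteq M_*$ with probability tending to one. For $\kappa\ge2$, every rate in (B.9) is $o(\omega)$, so noise coordinates are excluded.

If $\kappa>2$, then $M_*$ contains a skewness coordinate. Let $\kappa=2$, and let $M\supseteq M_*$ contain none. Choose $l$ with $g_l\ne0$. Since $\rho''>-1$,

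$$
S(\hat\eta_M,t\mathbf 1_l)\ge tG_{n,l}(\hat\eta_M)-Ct^2\sum_iY_i^2.
$$

The right side is maximized at a value $t=o_p(1)$, and its maximum is $\gtrsim_pn/\log n$. Since $\omega=o(n/\log n)$, adding $l$ to $M$ lowers (2) with probability tending to one.

(ii) Let $\check\eta$ maximize $T$, so that $\check\eta\to\eta_*$ in probability. Put

$$
S^-=\sup_{\theta\in\Theta,\ \theta_j=0}S(\theta),\qquad S^+=\sup_\alpha S(\check\eta,\alpha).
$$

Suppose that, for some $\omega\ge0$, a minimizer $M$ of (2) contains a skewness coordinate but not $j$. Comparison with the model obtained by deleting its skewness coordinates gives $\omega\le2S^-$. Comparison with $F$ gives

$$
2(S^+-S^-)\le2(\ell_F-\ell_M)\le s\omega.
$$

Hence $S^+\le(s+1)S^-$. It suffices to show that this inequality fails with probability bounded away from zero.

Fix $u_0>0$ with $\Pr(u>u_0)>0$. By (B.3) and (B.4), we can fix $N$ with the following property. For every $t\ge1$, a sample of size $N$ from the conditional law given $|y|>t$ meets every $D_{a,h}$ with probability at least $1/2$.

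For $L\ge1$, let $\mathcal B=\{i:|y_i|>Ln^{1/\kappa}\}$. Consider the following events:

1. $|\mathcal B|=N$, and $|y_i|\le n^{1/\kappa}$ for all $i\notin\mathcal B$;
2. every $D_{a,h}$ with $a_j=h_j=0$ contains an observation indexed by $\mathcal B$;
3. $\sum_{i\notin\mathcal B}Y_i^2\le C_1v_2$;
4. $u_i\,\mathrm{sgn}(y_i)>u_0$ for all $i\in\mathcal B$.

The first event has probability

$$
\binom nN\Pr(|y|>Ln^{1/\kappa})^N\Pr(|y|\le n^{1/\kappa})^{n-N},
$$

whose lower limit is positive by (C2). Given this event and $\mathcal B$, the second and third events are independent. The second has conditional probability at least $1/2$. So does the third, by Markov's inequality, for a constant $C_1$ that does not depend on $L$.

The first three events do not involve the $u_i$. Given all the other data, the fourth has probability $\Pr(u>u_0)^N$. Thus, for each $L$, the intersection $\mathcal E_n$ of the four events satisfies $\liminf\Pr(\mathcal E_n)>0$.

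We now work on $\mathcal E_n$, after removing events of probability tending to zero. All constants are independent of $L$.

By the second event, the Hessian of $-S(\eta,\cdot)$ on the subspace $\alpha_j=0$ is at least $cL^2v_2$ times the identity, for every $\eta$. Since $\kappa>1$, we also have $\sup_\eta\|G_n\|\le Cn$. As in (B.5),

$$
S^-\le Cn^2/(L^2v_2).
$$

Next put $a=g+K\mathbf 1_j$, where $Ku_0$ exceeds the essential supremum of $|w^\top g|$. By the fourth event, $e_iw_i^\top a\ge0$ for $i\in\mathcal B$. These observations therefore contribute nonnegative terms to $S(\check\eta,ta)$ when $t\ge0$. For the others, use $\rho(k)\ge\sqrt{2/\pi}\,k-k^2/2$ and the third event. We obtain

$$
S(\check\eta,ta)\ge t\,a^\top G_n(\check\eta)-CtN\max_iY_i-Ct^2v_2\ge tn\|g\|^2/2-Ct^2v_2.
$$

Here we used $G_n(\check\eta)/n\to g$, $g_j=0$ and $\max_iY_i=o_p(n)$.

Take $t$ to be a small multiple of $n/v_2$. Then $t\to0$, so $(\check\eta,ta)\in\Theta$ for large $n$, and $S^+\ge cn^2/v_2$. A sufficiently large fixed $L$ gives $S^+>(s+1)S^-$.

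(iii) The penalty in (3) is $o_p(n)$ uniformly on $\Theta$, and $\sup S=o_p(n)$. Comparison with $(\eta_*,0)$ therefore gives $\hat\eta\to\eta_*$ in probability. Comparison with $(\hat\eta,0)$ gives $S(\hat\theta)\ge0$, so $\hat\alpha=O_p(a_n)$. Comparison with $(\hat\eta,\hat\alpha_F)$ gives

$$
S(\hat\eta,\hat\alpha_F)-S(\hat\eta,\hat\alpha)\le2n\|\hat\alpha_F\|_1\max_l\tau_l=o_p(na_n).
$$

The bound on $S_\eta$ in the proof of Lemma 3 is uniform in $\eta$, and here it is $O_p(na_n)$. So $\hat\eta$ can be replaced by $\hat\eta_F$ at a cost of $o_p(na_n)$. Hence

$$
0\le\ell_F-\ell(\hat\eta_F,\hat\alpha)=o_p(na_n).
$$

On the event $\hat\theta_j=0$, this difference is at least $\Lambda_j/2$. By Theorem 1, $\Lambda_j\gtrsim_pn^{2-2/\kappa}=na_n$. The event therefore has probability tending to zero. $\square$
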